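\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\off}{off}

\begin{document}

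\title{Beyond local independence: a hierarchy of marginals\\ in the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few spins of a replica-symmetric spin glass are almost independent. We describe the joint law of many spins. Consider the Sherrington--Kirkpatrick model on $N$ spins, strictly inside the de Almeida--Thouless region, with external field $h\neq0$. Fix $p\ge1$, and consider the laws under which the log-odds of each spin, given the preceding ones, is a polynomial of degree less than $p$. The marginal on $k$ spins is close in relative entropy to such a law if $k\ll N^{p/(p+1)}$, and is asymptotically singular to all of them if $k\gg N^{p/(p+1)}$. The marginal on $N^\gamma$ spins is asymptotically an Ising model with pair interactions if $\gamma<2/3$, but not if $2/3<\gamma<1$. For $N^{1-\epsilon}$ spins, interactions of order proportional to $1/\epsilon$ are necessary and sufficient. In zero field with $\beta<1$, only the thresholds with odd $p$ occur, and $2/3$ becomes $3/4$. The proofs iterate a cavity method that removes several sites at a time.
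\end{abstract}

\tableofcontents

\section{Introduction}

A Gibbs measure is locally independent when its marginal on a fixed number of coordinates is close to a product measure. Wee and Tatikonda \cite{WT} derived this property for several mean-field spin glasses by removing the observed sites together and studying the joint law of their cavity fields. They proposed it as one of the characterizations of the replica-symmetric phase.

A product measure is only the first approximation to a marginal. Integrating out $N-k$ spins creates interactions of high order among the remaining $k$, and more of them become visible as $k$ grows. One would like to know which interactions are present at each scale. The question arises in statistical mechanics as decimation. It arises in statistics whenever a pairwise model is fitted to the observed part of a large system \cite{RNL}.

This paper studies the question for the Sherrington--Kirkpatrick (SK) model in the whole open de Almeida--Thouless (AT) region. Local independence turns out to be the first level of an infinite hierarchy, whose thresholds in nonzero field are $N^{1/2},N^{2/3},N^{3/4},\dots$

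\subsection{Main results}

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent entries $J_{ij}\sim\cN(0,\beta^2/N)$, $i<j$. The Gibbs measure $G_N$ on $\{\pm1\}^N$ has weights proportional to $e^{H(\sigma)}$, where
\[
H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i .
\]
Its marginal on the first $k$ spins is $G_N^{(k)}$. Let $z$ be a standard Gaussian. For $h\ne0$, let $q$ be the unique solution of $q=\E\tanh^2(h+\beta\sqrt q z)$. For $h=0$, let $q=0$. \textbf{Throughout the paper, $\beta>0$ and $h$ are fixed and satisfy the strict AT condition}
\begin{equation}\label{AT}
\alpha:=\beta^2\,\E\sech^4(h+\beta\sqrt q z)<1 .
\end{equation}
For $h=0$ this means $\beta<1$. Replica symmetry fails when $\alpha>1$ \cite{Ton}.

We compare $G_N^{(k)}$ with two families of laws on $\{\pm1\}^k$. The \emph{sequential models} $\cS_p$ and the \emph{Ising models} $\cI_p$ of order $p$ are, respectively,
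\[
\nu(s)=\prod_{j\le k}\frac{e^{s_jQ^{(j)}(s_1,\dots,s_{j-1})}}{2\cosh Q^{(j)}(s_1,\dots,s_{j-1})}\quad(\deg Q^{(j)}\le p-1),
\qquad\qquad
\nu(s)\propto e^{P(s)}\quad(\deg P\le p).
\]
The two families have the same number of parameters, and both consist of product measures when $p=1$. All approximations are quenched, so the polynomials may depend on $J$. Set
\[
p_*=p+1\ \text{ if $h=0$ and $p$ is even},\qquad p_*=p\ \text{ otherwise}.
\]
The results are as follows.

\begin{itemize}
\item Theorem \ref{thm:field} expands the field felt by one spin given $k\le cN$ others. It is a polynomial of degree less than $p$ in those spins, up to a mean square error $O((k/N)^p+1/N)$.

\item Theorems \ref{thm:upper} and \ref{thm:lower} give the hierarchy. For all $k\le N$,
\[
\E\inf_{\nu\in\cS_p}\KL(G_N^{(k)}\,\|\,\nu)\le K\Big(\frac{k^{p_*+1}}{N^{p_*}}+\frac kN\Big).
\]
If $k\gg N^{p_*/(p_*+1)}$, the total variation distance from $G_N^{(k)}$ to $\cS_p$ tends to one. So does the distance to $\cI_p$, provided that $k=o(N)$.

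\item Theorem \ref{thm:pair} shows that the last exponent is exact for pair interactions. For $k=\lfloor N^\gamma\rfloor$ with $\gamma<1$, approximation by $\cI_2$ holds below $\gamma=2/3$ and fails above it when $h\neq0$. When $h=0$ the exponent is $3/4$.

\item Corollary \ref{cor:order} shows that the least order of an Ising model approximating $N^{1-\epsilon}$ spins lies between $1/\epsilon-2$ and $4/\epsilon$.

\item Theorem \ref{thm:ham} assumes in addition a Poincar\'e inequality for $G_N$, which is known for $\beta<1/4$, and for $h=0$, $\beta<1$. For every $p$, it shows that $\log G_N^{(k)}$ is a polynomial of degree $p$ on typical configurations, up to $o(1)$, when $k\le N^\gamma$ and $\gamma<p_*/(p_*+1)$. This exponent is also exact.
\end{itemize}

We do not determine the exact exponent for $\cI_p$ when $p\ge3$ (when $p\geq4$ if $h=0$). We make no claim on the line $\alpha=1$.

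\subsection{Outline of the expansion: Theorem \ref{thm:field}}

Pinning the spins of a set $T$ to values $s$ adds the field $\theta_i=\sum_{j\in T}J_{ij}s_j$ at every other site. This field has size $\sqrt t$, where $t=|T|/N$. Let $w$ be the resulting change in the vector of magnetizations. The cavity method suggests that
\begin{equation}\label{heur}
w_i\simeq\tanh\Big(X_i+\theta_i+\sum_{l\notin T}J_{il}w^-_l\Big)-\tanh X_i ,
\end{equation}
where $X_i$ is the unperturbed cavity field and $w^-$ is the change in the system without $i$. Iterating \eqref{heur} and expanding in $\theta$ gives polynomials in $s$. The term of degree $l$ should have size $t^{l/2}$.

There are three difficulties.
\begin{enumerate}
\item The values $s$ are drawn from the Gibbs measure, so they depend on the couplings. We show that restoring a bounded number of sites changes the law of $s$ by a factor close to one.
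\item The linear part of \eqref{heur} multiplies second moments by about $\alpha$, but the nonlinear terms require higher moments, which need not contract. We therefore remove a large fixed block of sites at each step. The cavity fields in a block are conditionally independent, so averages over the block concentrate. This restores contraction in any prescribed $L^r$.
\item The error in \eqref{heur} depends on the susceptibility of the pinned system. We bound it by combining the same contraction with a pinning argument.
\end{enumerate}

\subsection{Related work}

\paragraph{Local independence.} For fixed $k$, see \cite[Theorem 1.4.15]{Tal1} and \cite{WT}, both of which treat the SK model at $\beta<1/2$, and the contiguity approach of \cite{MRS}. Independence of a growing number of coordinates is called increasing propagation of chaos \cite{BZ}. Recent results concern the Hopfield model \cite{Lowe}, and general log-concave or weakly correlated measures \cite{AL}. These works approximate marginals by product measures. Our subject is the range $p\ge2$, where that approximation is replaced by interacting ones.

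\paragraph{The replica-symmetric region.} Lopatto \cite{Lop} proved that the replica-symmetric formula holds up to the AT line. Kusuoka and Nakajima \cite{KN} obtained overlap fluctuations of order $N^{-1/2}$ in the strict region. We use the results of \cite{Lop} together with the Guerra--Talagrand bound, following the method of \cite[Chapter 13]{Tal2}.

\paragraph{Iterations, pinning and mixtures of products.} The AT condition appears as a contraction condition in Bolthausen's iteration \cite{Bol}. Our recursion is a block version, expanded in the pinned spins, of the cavity iteration studied by Chen and Tang \cite{CT}. The pinning argument goes back to \cite{Mon}. The converse uses the Gaussian decomposition into product measures as in \cite{BB}, and the decoupling method of \cite{CTV}. The proof of Theorem \ref{thm:ham} iterates a Poincar\'e inequality, in the spirit of \cite{GSS}.

\subsection{Organization and notation}

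\paragraph{Organization.} Section \ref{sec:field} proves the expansion. Section \ref{sec:upper} turns it into approximations of the marginals, and Section \ref{sec:lower} proves the converse. Section \ref{sec:pair} treats pair interactions and effective Hamiltonians. Three proofs are deferred to Appendix \ref{app}.

\paragraph{Notation.} Vectors indexed by subsets of $[N]$ are extended by zero. We write
\[
(u,u')=N^{-1}\textstyle\sum_iu_iu'_i,\qquad |u|=(u,u)^{1/2},\qquad J_iu=\sum_lJ_{il}u_l .
\]
Submatrices of $J$ are written $J_{VV'}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the usual operator and Hilbert--Schmidt norms. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. The average under $G_N$ is $\av\cdot$. For a function on the cube, $\partial_jF=\frac12(F|_{s_j=1}-F|_{s_j=-1})$. The $l$-th Taylor coefficient at $u=0$ is denoted by $[u^l]$. The constants $K,c>0$ may change from line to line and never depend on $N$ or $k$. In proofs, $N$ is large.

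\section{Polynomial cavity fields---general theorem}\label{sec:field}

For $j\notin T$, define the conditional field $\varphi_{j,T}$ by $\av{\sigma_j\mid\sigma_T=s}=\tanh\varphi_{j,T}(s)$.

\begin{theorem}\label{thm:field}
Assume \eqref{AT} and fix $p\ge1$. There are $c,K>0$ such that the following holds for large $N$. Let $1\le|T|\le cN$, $t=|T|/N$ and $j\notin T$. There are polynomials $Q_0,\dots,Q_{p-1}$ on $\RR^T$, depending on $J$, with $Q_l$ homogeneous of degree $l$, such that
\[
\E\Big\langle\Big(\varphi_{j,T}-\sum_{l<p}Q_l\Big)^2\Big\rangle\le K\Big(t^p+\frac1N\Big),
\qquad
\E\av{|Q_l|^{2p+4}}\le Kt^{l(p+2)} .
\]
If $h=0$, then $Q_l=0$ for even $l$.
\end{theorem}

\subsection{Cavity estimates under pinning}

Extend $H$ to $\{-1,0,1\}^N$. For $W\subset[N]$ and $s\in\{-1,0,1\}^{[N]\setminus W}$, let $\mu_{W,s}$ be the law with weights $e^{H(\sigma)}$ on the vectors that equal $s$ outside $W$ and have entries $\pm1$ on $W$. The sites of $W$ are \emph{free}. A site outside $W$ is \emph{removed} if $s_i=0$, and \emph{pinned} otherwise. Let $m(W,s)\in\RR^N$ be the mean of $\mu_{W,s}$, and put
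\[
v(W,s)=N^{-2}\|\Cov(\mu_{W,s})\|_\HS^2\le1 .
\]
Given $T\subset V$, let $\E_V$ average over $J$ and over $s=\sigma_T$, where $\sigma\sim\mu_{V,0}$. The conditional law of $\sigma$ is then $\mu_{V\setminus T,s}$.

\begin{lemma}\label{lem:rs}
For every $\epsilon\in(0,1)$ there is $c>0$ such that, with probability at least $1-e^{-cN}$, any two of these measures $\mu,\mu'$ with at least $(1-c)N$ free sites satisfy
$\mu\otimes\mu'\big(|(\sigma,\sigma')-q|>\epsilon\big)\le\epsilon$.
\end{lemma}

Let $\Omega_V^\epsilon$ be the event that this conclusion holds for the measures in which all sites outside $V$ are removed. It depends only on $J_{VV}$. On this event, the means $m,m'$ and the quantity $v$ of such measures satisfy
\begin{equation}\label{good}
\big||m|^2-q\big|\le3\epsilon,\qquad|m-m'|^2\le12\epsilon,\qquad v\le\Var_{\mu\otimes\mu}[(\sigma,\sigma')]\le5\epsilon .
\end{equation}

Write $\E_B$ for integration over the couplings that have an endpoint in $B$.

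\begin{lemma}\label{lem:cav}
Let $|B|\le2n$ and $r\ge2$. The constants below depend only on $\beta,h,n,r$.
\begin{enumerate}
\item[(a)] Suppose that the sites of $B$ are removed in $\mu_{W,s}$. For $i\in B$,
\[
\big\|m_i(W\cup B,s)-\tanh(h+J_im(W,s))\big\|_{L^r(\E_B)}\le K\big(v(W,s)+N^{-1}\big)^{1/2}.
\]
If $B=\{i\}$, the same bound holds for $\artanh m_i(W\cup B,s)-h-J_im(W,s)$.
\item[(b)] If $B\subset V\setminus T$, there is a weight $Z=Z(J,s)\geq 0$ such that $\E_VF=\E_{V\setminus B}\E_B[ZF]$ for all $F\geq0$. It satisfies $\E_BZ^2\le K$. If $|V\setminus(T\cup B)|\ge(1-c)N$ with $c$ as in Lemma \ref{lem:rs}, then $\E_B(Z-1)^2\le K\epsilon$ on $\Omega^\epsilon_{V\setminus B}$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. We record two consequences of (b) and Cauchy--Schwarz. If $u,u'\in\RR^{V\setminus B}$ do not depend on the couplings of $B$, then for $i\in B$ and fixed $r,r'\ge0$,
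\begin{equation}\label{gauss}
\E_V|J_iu|^r|J_iu'|^{r'}\le K\,\E_{V\setminus B}|u|^r|u'|^{r'} .
\end{equation}
Similarly, the error in (a) has mean square at most $K(\E_{V\setminus B}v+N^{-1})$ under $\E_V$.

\subsection{Contraction by blocks}

Let $T\subset V$ and $W=V\setminus T$. Partition $W$ into blocks $B$ with $n\le|B|\le2n$. Consider reference vectors
\[
b=m(W_0,s_0),\qquad b^B=m(W_0\setminus B,s_0).
\]
Here $W\subset W_0\subset V$, and $s_0$ is obtained from $s$ by setting to zero a fixed set of coordinates that includes $T\cap W_0$. Let $w\in\RR^V$ be a function of $s$ and $J_{VV}$. For each block, let $w^B\in\RR^{V\setminus B}$ be a function of $s$ and the couplings within $V\setminus B$. Define errors $e_i$ by
\begin{equation}\label{lin}
w_i=\sech^2(X_i)\,J_iw^B+e_i,\qquad X_i=h+J_ib^B,\qquad i\in B .
\end{equation}
Given $A\geq1$ and $r$, put
\[
\mathsf N(w)=\max\big(\||w|\|_r,\ A\|(w,b)\|_r\big),
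\]
with norms under $\E_V$. Define $\mathsf N(w^B)$ in the same way, using $b^B$ and $\E_{V\setminus B}$.

\begin{proposition}\label{prop:con}
Fix $r_0\ge2$. There are $n,A,K$ and $c,\delta_0>0$ such that, for $2\le r\le r_0$ and $|W|\ge(1-c)N$,
\[
\mathsf N(w)\le(1-2\delta_0)\max_B\mathsf N(w^B)+K\max_i\|e_i\|_r+K\||w\mathbf 1_T|\|_r+Ke^{-cN}\max_B\||w^B|\|_{2r} .
\]
\end{proposition}

\begin{proof}
We first bound the coefficient $\alpha'=\frac{\beta^2}2\E(\tanh^2)''(h+\beta\sqrt qz)$. Since $\frac12(\tanh^2)''\le\sech^4$, we have $\alpha'\le\alpha$, with equality if $h=0$. If $h\ne0$, Gaussian integration by parts gives
\[
\alpha'=\frac1{2q}\E\big[(z^2-1)\tanh^2(h+\beta\sqrt qz)\big]\ge-\frac12 .
\]
Thus $|\alpha'|<1$.

Let $u_i=\sech^2(X_i)J_iw^B$ for $i\in B$, and $u=0$ on $T$. Since $|b|\le1$, the vector $w-u$ contributes the two middle terms of the bound. To estimate $\mathsf N(u)$, set
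\[
U_B=\frac1{|B|}\sum_{i\in B}u_i^2,\qquad U'_B=\frac1{|B|}\sum_{i\in B}u_ib_i .
\]
Minkowski's inequality gives $\||u|\|_r\le\max_B\|\sqrt{U_B}\|_r$ and $\|(u,b)\|_r\le\max_B\|U'_B\|_r$.

Fix $B$, $s$ and the couplings within $V\setminus B$, and suppose that $\Omega^\epsilon_{V\setminus B}$ holds. Put $\omega=|w^B|$ and $\ell=|(w^B,b^B)|\le\omega$. Under $\E_B$, the pairs $(X_i,J_iw^B)$ are independent and identically distributed Gaussian vectors, and $\Var X_i=\beta^2q+O(\epsilon)$. Integration by parts yields
\begin{align*}
\E_Bu_i^2&=\beta^2\omega^2\,\E_B\sech^4X_i+\beta^4\ell^2\,\E_B(\sech^4)''(X_i)\le(\alpha+K\epsilon)\omega^2+K_1^2\ell^2,\\
|\E_Bu_i\tanh X_i|&=\tfrac12\beta^2\ell\,|\E_B(\tanh^2)''(X_i)|\le(|\alpha'|+K\epsilon)\ell ,
\end{align*}
where $K_1$ depends only on $\beta$.

By the Marcinkiewicz--Zygmund inequality, the block averages of $u_i^2$ and $u_i\tanh X_i$ differ from their means in $L^{2r}(\E_B)$ by at most $Kn^{-1/2}\omega^2$ and $Kn^{-1/2}\omega$, with $K$ independent of $n$. By Lemma \ref{lem:cav}(a) and \eqref{good}, replacing $\tanh X_i$ by $b_i$ costs at most $K(n)(\epsilon+N^{-1})^{1/2}\omega$. The weight $Z$ is inserted using
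\[
(\E_BZ|F|^r)^{1/r}\le\|F\|_{L^r(\E_B)}+\|Z-1\|_{L^2(\E_B)}^{1/r}\|F\|_{L^{2r}(\E_B)} .
\]
Given $\eta>0$, we choose $n$ large and then $\epsilon$ small, and obtain
\[
(\E_BZU_B^{r/2})^{1/r}\le(\sqrt\alpha+\eta)\omega+K_1\ell,\qquad(\E_BZ|U_B'|^r)^{1/r}\le|\alpha'|\ell+\eta\omega .
\]
Outside $\Omega^\epsilon_{V\setminus B}$ both left-hand sides are at most $K\omega$. By Cauchy--Schwarz, that event contributes the last term of the proposition.

Now take $L^r$ norms under $\E_{V\setminus B}$. The coefficient of $\max_B\mathsf N(w^B)$ is
$\max(\sqrt\alpha+\eta+K_1/A,\ |\alpha'|+A\eta)$.
It is less than one if $A$ is large and $\eta$ is then chosen small.
\end{proof}

A first consequence, proved in Appendix \ref{app}, is a susceptibility bound that is uniform over pinnings.

\begin{proposition}\label{prop:sus}
There are $c,K>0$ such that $\E_V\,v(V\setminus T,s)\le K/N$ whenever $T\subset V$ and $|V\setminus T|\ge(1-c)N$.
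\end{proposition}

\subsection{Proof of Theorem \ref{thm:field}}

We use the following form of Taylor's theorem. If $M\ge p$ and $g$ has bounded derivatives of orders $1,\dots,M$, then
\begin{equation}\label{taylor}
\Big|g\Big(x+\sum_{l=1}^{p-1}y_l\Big)-\sum_{i<M}[u^i]\,g\Big(x+\sum_{l=1}^{p-1}u^ly_l\Big)\Big|\le K\sum_{l=1}^{p-1}|y_l|^{M/l} .
\end{equation}
To see this, put $\varrho=\max_l|y_l|^{1/l}$. For $0<\varrho\le1$, expand $g(x+\sum_lu^ly_l/\varrho^l)$ at $u=0$ and evaluate at $u=\varrho$. For $\varrho>1$, subtract $g(x)$ from both terms and bound each remaining term by $K\varrho^M$.

\paragraph{Step 1: the polynomials.} Let $W,T$ be disjoint, with $|W|\ge(1-c)N$ and $t=|T|/N>0$. Partition $W$ into blocks as in Proposition \ref{prop:con}, with $r_0=2p(p+2)$. Let $L=\lceil K_0\log N\rceil$, with $K_0$ large. The set $V$ will range over the sets obtained from $W\cup T$ by deleting at most $L$ blocks. Put
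\[
b^V=m(V\setminus T,0),\qquad m^V=m(V\setminus T,s).
\]

We define vectors $w_1^V,\dots,w^V_{p-1}$. On $T$, set $w_1^V=s$ and $w_l^V=0$ for $l\ge2$. On $V\setminus T$, all these vectors vanish if $L$ blocks have been deleted. Otherwise, for $i$ in a block $B\subset V$, set
\begin{equation}\label{rec}
w^V_{l,i}=[u^l]\tanh\Big(X_i+\sum_{a=1}^{p-1}u^ay_{a,i}\Big),\qquad X_i=h+J_ib^{V\setminus B},\qquad y_{a,i}=J_iw_a^{V\setminus B}.
\end{equation}
By induction, for $i\notin T$ the entry $w_{l,i}^V$ is a homogeneous polynomial of degree $l$ in the variables $\theta_{i'}=J_{i'}s$, $i'\in V\setminus T$. Its coefficients depend only on $J_{WW}$. If $h=0$, then $X_i=0$ and $w_l^V=0$ for even $l$.

\paragraph{Step 2: their size.} We claim that, under $\E_V$,
\begin{equation}\label{size}
\||w_l^V|\|_{r_0/l}\le Kt^{l/2} .
\end{equation}
Relation \eqref{rec} has the form \eqref{lin}, with $|e_i|\le K\sum_{a<l}|y_{a,i}|^{l/a}$. By \eqref{gauss}, the quantity $1+\max_l\||w_l^V|\|_{2r_0/l}^{1/l}$ grows by at most a constant factor at each level of the recursion. It is therefore at most $N^K$, and the last term in Proposition \ref{prop:con} is smaller than any power of $1/N$.

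Suppose that \eqref{size} holds for all $V$ and all degrees below $l$. Then \eqref{gauss} gives $\|e_i\|_{r_0/l}\le Kt^{l/2}$. Also $|w_l^V\mathbf 1_T|\le t^{l/2}$. Hence
\[
\mathsf N(w_l^V)\le(1-2\delta_0)\max_B\mathsf N(w_l^{V\setminus B})+Kt^{l/2},
\]
and iteration proves \eqref{size}.

\paragraph{Step 3: the remainder.} Put $\rho^V=m^V-b^V-\sum_lw_l^V$. Then $|\rho^V\mathbf1_T|\le t^{p/2}$. For $i\in B$, write $Y=J_i\rho^{V\setminus B}$ and $y=\sum_ly_{l,i}$. By Lemma \ref{lem:cav} and Proposition \ref{prop:sus},
\[
m_i^V=\tanh(X_i+y+Y),\qquad b_i^V=\tanh X_i,
\]
up to errors of order $N^{-1/2}$ in $L^2$. Moreover,
\[
|\tanh(X_i+y+Y)-\tanh(X_i+y)-\sech^2(X_i)Y|\le K|Y|(|y|+|Y|).
\]
Let $S=\sum_l|w_l^{V\setminus B}|$. By \eqref{gauss}, \eqref{taylor} and \eqref{size}, the vectors $\rho^V$ satisfy \eqref{lin} with
\[
\|e_i\|_2\le K\big\||\rho^{V\setminus B}|(|\rho^{V\setminus B}|+S)\big\|_2+K(t^{p/2}+N^{-1/2}).
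\]
We split the first norm into three parts.
\begin{itemize}
\item On $\Omega^\epsilon_{V\setminus B}\cap\{S\le\sqrt\epsilon\}$, estimate \eqref{good} gives $|\rho^{V\setminus B}|+S\le6\sqrt\epsilon$.
\item On $\{S>\sqrt\epsilon\}$, the product is at most $K(\epsilon)S^{p+2}$, whose norm is $O(t^{p/2})$ by \eqref{size}.
\item On the remaining event the product is bounded, and the probability is exponentially small.
\end{itemize}
Choose $\epsilon$ small and decrease $c$ accordingly. Proposition \ref{prop:con} with $r=2$ then gives
\[
\mathsf N(\rho^V)\le(1-\delta_0)\max_B\mathsf N(\rho^{V\setminus B})+K(t^{p/2}+N^{-1/2}).
\]
At the last level $\mathsf N(\rho^V)\le K$. Taking $K_0$ so that $(1-\delta_0)^L\le1/N$, we get
\begin{equation}\label{rem}
\||\rho^{W\cup T}|\|_2\le K(t^{p/2}+N^{-1/2}).
\end{equation}

\paragraph{Step 4: restoring $j$.} Take $W=[N]\setminus(T\cup\{j\})$ and $V=W\cup T$, and define
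\begin{equation}\label{Qdef}
Q_0=h+J_jb^V,\qquad Q_l=J_jw_l^V\quad(1\le l<p).
\end{equation}
Lemma \ref{lem:cav} with $B=\{j\}$ and Proposition \ref{prop:sus} give $\|\varphi_{j,T}-h-J_jm^V\|_2\le KN^{-1/2}$. The theorem follows from \eqref{gauss}, \eqref{size} and \eqref{rem}. \qed

\begin{remark}
Any depth between $K_0\log N$ and $2K_0\log N$ works. The proof also applies to couplings of variance $\beta_N^2/N$ with $\beta_N\to\beta$. This modification changes $H$ by $o(N)$ in the proof of Lemma \ref{lem:rs}, and the coefficients in Proposition \ref{prop:con} by $o(1)$. We use both facts in Section \ref{sec:pair}.
\end{remark}

\section{Approximating the marginals}\label{sec:upper}

From now on $t=k/N$ and $G=G_N^{(k)}$.

\begin{theorem}[Approximation of order $p$]\label{thm:upper}
Assume \eqref{AT} and fix $p\ge1$. There is $K$ such that, for all $1\le k\le N$,
\[
\E\inf_{\nu\in\cS_p}\KL(G\,\|\,\nu)+\E\inf_{\nu\in\cI_{4p}}\KL(G\,\|\,\nu)\le K\Big(\frac{k^{p_*+1}}{N^{p_*}}+\frac kN\Big).
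\]
\end{theorem}

\begin{proof}
If $k>cN$ or $N$ is bounded, use the uniform measure, for which the relative entropy is at most $k\log2$. Otherwise apply Theorem \ref{thm:field}, with $p_*$ in place of $p$, to $\varphi_j=\varphi_{j,[j-1]}$. This gives a polynomial $Q^{(j)}=\sum_lQ^{(j)}_l$ of degree at most $p-1$. For $j=1$ take $Q^{(1)}=\varphi_1$. Let $\nu\in\cS_p$ be the resulting law. Since $(\log\cosh)''\le1$, the chain rule gives
\[
\E\KL(G\,\|\,\nu)\le\frac12\sum_{j\le k}\E\av{(\varphi_j-Q^{(j)})^2}\le K(kt^{p_*}+t).
\]

To obtain an Ising model, we majorize each normalizing term by a polynomial. Put
\[
R_j=\sum_{i<2p_*}[u^i]\log2\cosh\Big(\sum_lu^lQ_l^{(j)}\Big)+K_1t^{p_*}\sum_{l=1}^{p-1}\Big(1+\big(t^{-l/2}Q_l^{(j)}\big)^{2\lceil p_*/l\rceil}\Big).
\]
Its degree is at most $4p$. By \eqref{taylor} with $M=2p_*$, we have $R_j\ge\log2\cosh Q^{(j)}$ everywhere if $K_1$ is large. By the moment bounds of Theorem \ref{thm:field},
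\[
\E\av{R_j-\log2\cosh Q^{(j)}}\le Kt^{p_*}.
\]
The polynomial $P=\sum_j(s_jQ^{(j)}-R_j)$ satisfies $e^P\le\nu$, so $\sum_se^{P(s)}\le1$. For the law $\nu'\propto e^P$ we conclude that
\[
\KL(G\,\|\,\nu')\le\av{\log G-P}=\KL(G\,\|\,\nu)+\sum_j\av{R_j-\log2\cosh Q^{(j)}} .\qedhere
\]
\end{proof}

\begin{remark}
There is a reason not to exponentiate a truncated Taylor series directly. If $s$ is aligned with the couplings of one unobserved site $i$, then $\theta_i$ has size $k/\sqrt N$. High powers of $\theta_i$ could then give such atypical configurations most of the mass. The last sum in $R_j$ prevents this.
\end{remark}

\section{Converse: higher interactions are necessary}\label{sec:lower}

\begin{theorem}[Converse]\label{thm:lower}
Assume \eqref{AT}, fix $p\ge1$, and let $k=k(N)$.
\begin{enumerate}
\item If $t\to0$ and $Nt^{p_*}\to\infty$, then $\E\inf_{\nu\in\cS_p}\KL(G\,\|\,\nu)\ge c\,k^{p_*+1}/N^{p_*}$ for large $N$.
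\item If $k^{p_*+1}/N^{p_*}\to\infty$, then $\inf_{\nu\in\cS_p}\TV(G,\nu)\to1$ in probability.
\item If $k^{p_*+1}/N^{p_*}\to\infty$ and $t\to0$, then for every fixed $x>0$, in probability,
\[
\sup_{\deg P\le p}G\big(|\log G-P|\le x\big)\to0\qquad\text{and}\qquad\inf_{\nu\in\cI_p}\TV(G,\nu)\to1 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:order}
Assume \eqref{AT}, and let $k=\lfloor N^{1-\epsilon}\rfloor$ with $0<\epsilon<1$. Then $\inf_{\nu\in\cI_p}\TV(G,\nu)$ tends in probability to $0$ if $p\ge4/\epsilon$, and to $1$ if $p<1/\epsilon-2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} at order $\lfloor1/\epsilon\rfloor$ together with Pinsker's inequality, and part 3 of Theorem \ref{thm:lower}.
\end{proof}

\subsection{A mixture of products}

Let $T=[k]$, $\kappa=1+\|J_{TT}\|$ and $\hat J=J_{TT}+\kappa I$. Given $J$ and $\sigma\sim G_N$, draw $\zeta\sim\cN(\hat J\sigma_T,\hat J)$. Conditionally on $(J,\sigma_{T^c},\zeta)$, the quadratic terms in $s=\sigma_T$ cancel. Hence $s$ has a product law $\pi$, with means $\tanh\lambda_j$, where
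\[
\lambda_j=h+\sum_{i\notin T}J_{ji}\sigma_i+\zeta_j .
\]
Given $(J,\sigma)$, the variable $\lambda_j$ has law $\cN(h+J_j\sigma+\kappa\sigma_j,\kappa)$.

The law of the spins other than $\sigma_j$ has density at most $\cosh(h+J_j\sigma)$ with respect to $\mu_{[N]\setminus\{j\},0}$. Therefore $\E\av{e^{x|J_j\sigma|}}\le Ke^{\beta^2(x+1)^2}$ for $x\ge0$. Jensen's inequality and a union bound give
\begin{equation}\label{lam}
\E|\lambda_j|\le K,\qquad\Lambda:=\max_{j\le k}\E\big[|\lambda_j|\,\big|\,J\big]\le K\sqrt{\log N}\quad\text{with probability tending to one.}
\end{equation}

Let $s'$ be a conditionally independent copy of $s$ under $\pi$. Given disjoint sets $T_1,\dots,T_d\subset T$ and $I\subset[d]$, let $s^I$ equal $s'$ on $\bigcup_{a\in I}T_a$ and $s$ elsewhere. Each pair $(J,s^I)$ has the law of $(J,s)$. The mixed difference
\[
\nabla F=\sum_{I\subset[d]}(-1)^{d-|I|}F(s^I)
\]
vanishes on polynomials of degree less than $d$. By $d$ applications of Cauchy--Schwarz, all the $s^I$ belong to a given set $\mathcal A$ with conditional probability at least $\pi(\mathcal A)^{2^d}$. Consequently, for any $F$ depending on $J$ and $s$,
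\begin{equation}\label{dec}
\E\sup_{\deg P<d}G(|F-P|\le x)\le\PP\big(|\nabla F|\le2^dx\big)^{1/2^d}.
\end{equation}

\subsection{Anti-concentration of mixed differences}

Since the families increase with $p$, we assume in the rest of this section that $p=p_*$. Suppose also that $t\to0$ and $Nt^p\to\infty$, so that $k\to\infty$. A family of random variables $\xi$ is \emph{of order at least $a_N$} if
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\ \sup_\xi\PP(|\xi|\le\delta a_N)=0 .
\]
Choose disjoint sets $T_1,\dots,T_p\subset\{j\le k/2\}$ of size $\lfloor k/(2p)\rfloor$, and let $T_0=\{j:k/2<j\le k\}$. Let $\nabla$ be the mixed difference for $T_1,\dots,T_p$, and let $\nabla^+$ be the one that also uses $T_0$.

\begin{lemma}\label{lem:anti}
The variables $\nabla\varphi_{j,U}$, where $j\in T_0$ and $U$ is $[j-1]$ or $[k]\setminus\{j\}$, are of order at least $t^{p/2}$. The variable $\nabla^+\log G$ is of order at least $(kt^p)^{1/2}$.
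\end{lemma}

\begin{proof}
We start with an observation on sums. Let $0\le a\le p$. Suppose that the variables $\xi_i$, $i\in T_a$, are of order at least $a_N$, and that they are functions of $J$ and of the coordinates of $s,s'$ outside $T_a$. Then
\begin{equation}\label{sum}
\textstyle\sum_{i\in T_a}\xi_i(s_i'-s_i)\quad\text{is of order at least }a_N\sqrt k .
\end{equation}
Indeed, by \eqref{lam} and Markov's inequality, at least half of the indices satisfy $|\xi_i|>\delta a_N$ and $|\lambda_i|\le1/\delta$, except on an event whose probability vanishes as $N\to\infty$ and then $\delta\downarrow0$. Condition on $\pi$ and the $\xi_i$. The Kolmogorov--Rogozin inequality \cite{Rog} bounds the probability that the sum lies in a given interval of length $\delta a_N$ by $K(\delta)/\sqrt k$. So the sum has modulus at most $\delta'a_N\sqrt k$ with probability at most $K(\delta)(\delta'+k^{-1/2})$. This proves \eqref{sum}.

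Apply Theorem \ref{thm:field} at order $p+1$ to $\varphi_{j,U}$. Its error is $o(t^{p/2})$ in $L^2$. Thus
\begin{equation}\label{top}
\|\nabla\varphi_{j,U}-\nabla Q_p\|_2=o(t^{p/2}),\qquad
\nabla Q_p=\sum_{j_1\in T_1,\dots,j_p\in T_p}C(j_1,\dots,j_p)\prod_{a\le p}(s'_{j_a}-s_{j_a}),
\end{equation}
where $C(j_1,\dots,j_p)$ is the coefficient of $s_{j_1}\cdots s_{j_p}$ in $Q_p$.

We claim that these coefficients are of order at least $N^{-p/2}$. For $p=1$, the coefficient is $J_{jj_1}$ plus an independent variable, so the claim is clear. For $p\ge2$, formulas \eqref{rec} and \eqref{Qdef} give
\[
C(j_1,\dots,j_p)=\sum_{i_0,\dots,i_p\in W}\frac{\partial^pw_{p,i_0}}{\partial\theta_{i_1}\cdots\partial\theta_{i_p}}\,J_{ji_0}J_{j_1i_1}\cdots J_{j_pi_p} .
\]
The derivatives depend only on $J_{WW}$. The one with $i_0=\dots=i_p=i$ equals $\tanh^{(p)}(X_i)$, because the vectors $w_a^{V\setminus B}$ in \eqref{rec} do not involve $\theta_i$. Hence
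\[
\E[C^2\mid J_{WW}]\ge(\beta^2/N)^{p+1}\sum_{i\in W}\tanh^{(p)}(X_i)^2 .
\]
By Lemma \ref{lem:rs}, $X_i$ converges in law to $X=h+\beta\sqrt qz$, uniformly in $i$. If $h\ne0$, then $X$ has a density. If $h=0$, then $X=0$ and $p$ is odd. In both cases $\tanh^{(p)}(X)\ne0$ almost surely. By Markov's inequality the last sum is of order at least $N$. The Carbery--Wright inequality \cite{CW} states that a Gaussian polynomial $f$ of degree $d$ satisfies $\PP(|f|\le\delta\|f\|_2)\le K(d)\delta^{1/d}$. Applied conditionally on $J_{WW}$, it proves the claim.

Now $p$ applications of \eqref{sum} show that $\nabla Q_p$ is of order at least $t^{p/2}$. With \eqref{top}, this gives the first assertion.

For the second, take $U=[k]\setminus\{j\}$ and write $\xi_j$ for the corresponding $\nabla Q_p$. It does not depend on $s_{T_0}$. View $\Xi=\nabla\log G-\sum_{j\in T_0}\xi_js_j$ as a function of $s_{T_0}$. Since $\partial_j\log G=\varphi_{j,U}$, estimate \eqref{top} gives $\|\partial_j\Xi\|_2=o(t^{p/2})$. The Efron--Stein inequality under $\pi$ then yields
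\[
\Big\|\nabla^+\log G-\sum_{j\in T_0}\xi_j(s_j'-s_j)\Big\|_2^2\le2\sum_{j\in T_0}\|\partial_j\Xi\|_2^2=o(kt^p).
\]
One more application of \eqref{sum} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The first assertion of part 3 follows from Lemma \ref{lem:anti} and \eqref{dec} with $d=p+1$. The second follows because $\log\nu$ has degree at most $p$ for $\nu\in\cI_p$, and
\[
1-\TV(G,\nu)\le G(|\log G-\log\nu|\le x)+2e^{-x}.
\]

The family $\cS_p$ is closed under taking marginals on initial segments. In part 2 we may therefore replace $k$ by $\min(k,\lfloor N/\log N\rfloor)$, so that Lemma \ref{lem:anti} applies. For $j\in T_0$, write $\varphi_j=\varphi_{j,[j-1]}$ and
\[
\eta_j=\sup_{\deg Q<p}G(|\varphi_j-Q|\le\delta t^{p/2})+G(|\varphi_j|>1/\delta).
\]
By Lemma \ref{lem:anti}, \eqref{dec} and Theorem \ref{thm:field}, $\max_j\E\eta_j\to0$ as $N\to\infty$ and then $\delta\downarrow0$.

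Let $\nu\in\cS_p$ have fields $Q^{(j)}$. Let $a_j\le1$ be the Hellinger affinity between the laws of $s_j$ given $s_1,\dots,s_{j-1}$ under $G$ and under $\nu$. If $|\varphi_j|\le1/\delta$ and $|\varphi_j-Q^{(j)}|>\delta t^{p/2}$, then $1-a_j\ge c(\delta)t^p$. By Markov's inequality, for every $\nu\in\cS_p$,
\begin{equation}\label{hell}
G\Big(\sum_j(1-a_j)<c(\delta)kt^p/4\Big)\le\frac4k\sum_{j\in T_0}\eta_j .
\end{equation}
Part 1 follows, since $\KL(G\,\|\,\nu)\ge2\sum_j\av{1-a_j}$. For part 2, successive conditioning gives $\av{\sqrt{\nu/G}\,/\prod_ja_j}=1$. Splitting according to the event in \eqref{hell}, we get
\[
1-\TV(G,\nu)\le\av{\min(1,\sqrt{\nu/G})}\le\frac4k\sum_{j\in T_0}\eta_j+e^{-c(\delta)kt^p/4}.
\]
The right-hand side does not depend on $\nu$. Let $N\to\infty$ and then $\delta\downarrow0$. \qed

\section{Pair interactions and effective Hamiltonians}\label{sec:pair}

\begin{theorem}[Pair interactions]\label{thm:pair}
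Assume \eqref{AT}. Let $k\le N^\gamma$, where $\gamma<2/3$ if $h\ne0$, and $\gamma<3/4$ if $h=0$. Then $\inf_{\nu\in\cI_2}\KL(G\,\|\,\nu)\to0$ in probability.
\end{theorem}

\begin{theorem}[Effective Hamiltonian]\label{thm:ham}
Assume \eqref{AT}. Assume also that for some constant $K$, with probability tending to one,
\begin{equation}\label{PI}
\Var_{G_N}F\le K\sum_i\av{(\partial_iF)^2}\quad\text{for all }F .
\end{equation}
Fix $p\ge1$ and let $k\le N^\gamma$ with $\gamma<p_*/(p_*+1)$. Then $\inf_{\deg P\le p}\av{(\log G-P)^2}\to0$ in probability.
\end{theorem}

\begin{remark}
Hypothesis \eqref{PI} holds for $\beta<1/4$ and any $h$ by \cite{EKZ}, and for $h=0$, $\beta<1$ by the preprint \cite{OAI}. By part 3 of Theorem \ref{thm:lower}, the exponents in both theorems cannot be increased.
\end{remark}

In this section $T=[k]$ with $k\geq2$, and $\varphi_j=\varphi_{j,T\setminus\{j\}}=\partial_j\log G$. We write $\xi\prec x$ if $\PP(\xi>N^\delta x)\to0$ for every $\delta>0$. By \eqref{lam}, $e^\Lambda\prec1$.

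The polynomials that approximate the different $\varphi_j$ need not be the derivatives of one polynomial. The next lemma shows that their leading coefficients are almost compatible.

\begin{lemma}\label{lem:sym}
Fix $J$ and a function $F$ on $\{\pm1\}^T$. For $j\in T$, let $Q^{(j)}$ be a multilinear polynomial in $s_{T\setminus\{j\}}$ of degree at most $d$, with coefficients $a_{j,U}$ for $|U|=d$. Put $\cE=\sum_j\av{(\partial_jF-Q^{(j)})^2}$. Then
\[
\sum_{|S|=d+1}\ \sum_{j,j'\in S}\big(a_{j,S\setminus\{j\}}-a_{j',S\setminus\{j'\}}\big)^2\le K(d)\,e^{2(d+1)\Lambda}\,\cE .
\]
\end{lemma}

\begin{proof}
Write $\partial_S=\prod_{j\in S}\partial_j$. Bessel's inequality for the product measure $\pi$ gives
\[
\sum_j\pi\big[(\partial_jF-Q^{(j)})^2\big]\ge\sum_{|S|=d+1}\ \sum_{j\in S}\big(\pi[\partial_SF]-a_{j,S\setminus\{j\}}\big)^2\prod_{l\in S}\sech^2\lambda_l .
\]
Eliminate $\pi[\partial_SF]$ by the triangle inequality, and average over $\pi$ given $J$. Since $\sech^2x\ge e^{-2|x|}$, Jensen's inequality bounds the mean of the product below by $e^{-2(d+1)\Lambda}$.
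\end{proof}

\subsection{Proof of Theorem \ref{thm:pair}}

Let $p=2$ if $h\ne0$ and $p=3$ if $h=0$. Put $\varepsilon^2=kt^p+t$. Apply Theorem \ref{thm:field} to each $\varphi_j$, always with the same blocks in $W=[N]\setminus T$. On $W$ we have $w_1=\chi\theta$, where the matrix $\chi$ depends only on $J_{WW}$. The approximating polynomials are
\[
Q^{(j)}=Q_0^{(j)}+(as)_j,\qquad a=J_{TT}+\off(J_{TW}\chi J_{WT}),
\]
where $\off$ deletes the diagonal. They satisfy $\cE:=\sum_j\av{(\varphi_j-Q^{(j)})^2}\prec\varepsilon^2$.

Estimate \eqref{size}, with the same $W$ and a single pinned site, gives $\beta^2N^{-2}\E\|\chi\|_\HS^2\le K/N$. So $\|\chi\|_\HS\prec\sqrt N$. The main task is to show that $\|a\|$ is small.

\paragraph{Step 1: an identity for the covariance.} Let $\Gamma$ be the covariance matrix of $G$. The decomposition into product measures gives $\Gamma\ge e^{-2\Lambda}I$, so $\|\Gamma^{-1}\|\prec1$. Let $D$ and $D_0$ be the diagonal matrices with entries $\av{\sech^2\varphi_j}$ and $\sech^2Q_0^{(j)}$. Given $J_{WW}$, each $Q_0^{(j)}$ is Gaussian with bounded variance, so $\|D_0^{-1}\|\prec1$.

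Define $f_j$ by
\[
\tanh\varphi_j=\tanh Q_0^{(j)}+(D_0as)_j+f_j .
\]
Then $|f_j|\le|\varphi_j-Q^{(j)}|+K|(as)_j|^p$, where for $h=0$ we use $Q_0^{(j)}=0$ and $\tanh''0=0$. Thus $\sum_j\av{f_j^2}\prec\varepsilon^2$.

The variable $s_j-\tanh\varphi_j$ is orthogonal to every function of the other spins, and its covariance with $s_j$ is $D_{jj}$. Hence $\Gamma=D+D_0a\Gamma+R$, where $R_{jl}=\Cov_G(f_j,s_l)$. Bessel's inequality gives $\|R\Gamma^{-1/2}\|_\HS^2\le\sum_j\av{f_j^2}$. It follows that
\begin{equation}\label{inv}
\|I-D\Gamma^{-1}-D_0a\|\prec\varepsilon,\qquad\text{and hence}\qquad\|a\|\prec1+\varepsilon .
\end{equation}
This step only requires $k\le cN$.

\paragraph{Step 2: enlarging the system.} Add new sites to $T$, with independent couplings of variance $\beta^2/N$, until it has $k'=\lfloor N^{p/(p+1)}\rfloor$ elements. The enlarged system has $N(1+o(1))$ sites and inverse temperature $\beta+o(1)$. By the remark at the end of Section \ref{sec:field}, Step 1 applies to it with the same blocks and depth, and so with the same matrix $\chi$. Its parameter $\varepsilon$ is bounded, so its matrix $a'$ satisfies $\|a'\|\prec1$.

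Split the enlarged set into halves $T_1,T_2$. The corresponding block of $a'$ is $J_{T_1T_2}+J_{T_1W}\chi J_{WT_2}$. The matrices $J_{T_1W}$, $\chi$, $J_{WT_2}$ are independent. Testing twice on a top singular vector shows that, with probability tending to one,
\[
\|J_{T_1W}\chi J_{WT_2}\|\ge c\sqrt{k'/N}\,\|\chi J_{WT_2}\|\ge c^2(k'/N)\|\chi\| .
\]
Therefore $\|\chi\|\prec N/k'$.

Return to the original system. For any square matrix $M$, $\off(M)$ is four times the average of its blocks $M_{S,S^c}$ over all subsets $S$. For a deterministic matrix $M$, Chevet's inequality gives $\E\|J_{SW}M\|\le\beta N^{-1/2}(\|M\|_\HS+\sqrt k\|M\|)$. Using it twice, we obtain
\[
\E\big[\|a\|\,\big|\,\chi\big]\le K\Big(\sqrt t+\frac{\sqrt k}N\|\chi\|_\HS+t\|\chi\|\Big)\prec\sqrt t+\frac k{k'} .
\]
By the assumption on $\gamma$, both this bound and $\varepsilon$ are at most a negative power of $N$. So $\|a\|\to0$ in probability. By \eqref{inv}, $D\Gamma^{-1}=I+o(1)$ in operator norm, and hence $\|\Gamma\|\le2$ with probability tending to one.

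\paragraph{Step 3: the Ising model.} Let $\bar a=(a+a^\top)/2$. Lemma \ref{lem:sym} with $d=1$ gives $\|a-\bar a\|_\HS\prec\varepsilon$. Let $\nu\in\cI_2$ have couplings $\bar a$ and external fields $Q_0^{(j)}+((a-\bar a)\av s)_j$. Its conditional fields $\tilde\varphi_j$ satisfy
\[
\sum_j\av{(\varphi_j-\tilde\varphi_j)^2}\le2\cE+2\|\Gamma\|\,\|a-\bar a\|_\HS^2\prec\varepsilon^2 .
\]
By \cite{AJKPV}, an Ising model with $\|\bar a\|\le1/4$ and arbitrary external fields satisfies the modified log-Sobolev inequality
\[
\operatorname{Ent}_\nu f\le K\sum_j\nu\big[\Cov_\nu(f,\log f\mid s_{T\setminus\{j\}})\big]\qquad(f>0),
\]
with a universal $K$. For $f=G/\nu$ this reads
\[
\KL(G\,\|\,\nu)\le K\sum_j\av{(\tanh\varphi_j-\tanh\tilde\varphi_j)(\varphi_j-\tilde\varphi_j)}\prec\varepsilon^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:ham}}

Define $A_S=\sum_{U\subset S}c_{S\setminus U}\prod_{l\in U}s_l$, where $c_\emptyset=1$ and the other constants are chosen recursively so that $\av{A_S}=0$ for $S\ne\emptyset$. Then $\partial_jA_S=A_{S\setminus\{j\}}$ for $j\in S$. Applying \eqref{PI} $d$ times gives
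\begin{equation}\label{app-norm}
\Big\langle\Big(\sum_{|S|=d}x_SA_S\Big)^2\Big\rangle\le K^dd!\sum_{|S|=d}x_S^2 .
\end{equation}

Let $F$, $Q^{(j)}$, $d$ and $\cE$ be as in Lemma \ref{lem:sym}. For $|S|=d+1$, let $a_S$ be the mean of $a_{j,S\setminus\{j\}}$ over $j\in S$. Make the replacements
\[
F\ \longrightarrow\ F-\sum_{|S|=d+1}a_SA_S,\qquad Q^{(j)}\ \longrightarrow\ Q^{(j)}-\sum_{|U|=d}a_{j,U}A_U .
\]
The new polynomials $Q^{(j)}$ have degree at most $d-1$, and vanish if $d=0$. The error $\partial_jF-Q^{(j)}$ changes by $\sum_{S\ni j}(a_{j,S\setminus\{j\}}-a_S)A_{S\setminus\{j\}}$. By Lemma \ref{lem:sym} and \eqref{app-norm}, the new value of $\cE$ is at most $Ke^{2(d+1)\Lambda}\cE$.

Start from $F=\log G$, $d=p-1$, and the polynomials of Theorem \ref{thm:field} at order $p_*$. After $p$ steps we have a polynomial $P$ of degree at most $p$ with
\[
\sum_j\av{(\partial_j(\log G-P))^2}\prec kt^{p_*}+t .
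\]
The right-hand side is at most a negative power of $N$. Apply \eqref{PI} and adjust the constant term of $P$. \qed

\appendix

\section{Supplementary proofs for Section \ref{sec:field}}\label{app}

\subsection{Proof of Lemma \ref{lem:rs}}

By symmetry assume $h\ge0$. Put $X=h+\beta\sqrt qz$. We use two facts. First, the limiting free energy is
\[
\mathrm{RS}=\log2+\E\log\cosh X+\beta^2(1-q)^2/4 ,
\]
by \cite[Theorem 1.1]{Lop} for $h>0$ and by \cite{ALR} for $h=0$. Second, let $X_u=X+\beta\sqrt{u-q}\,z'$, with $z'$ an independent standard Gaussian. Then
\begin{equation}\label{lop}
e(u):=e^{-\beta^2(u-q)/2}\,\E\Big[\tanh^2X_u\,\frac{\cosh X_u}{\cosh X}\Big]<u\qquad(q<u\le1).
\end{equation}
If $\beta^2(1-q)>1$, this is \cite[Propositions 5.3--5.5]{Lop}. If $\beta^2(1-q)\le1$, note that $e(q)=q$ and that $e'(u)$ is $\beta^2$ times the same weighted mean of $\sech^4X_u$. Hence $0<e'(u)<\beta^2(1-e(u))\le1$ for $u>q$, which gives \eqref{lop}.

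Let $Z_u$ be the sum of $e^{H(\sigma)+H(\sigma')}$ over pairs in $\{\pm1\}^N$ with $(\sigma,\sigma')=u$. Put $\bar u=\max(|u|,q)$ and $u_0=\operatorname{sign}(u)\min(|u|,q)$, and let
\[
M_1=\begin{pmatrix}q&u_0\\u_0&q\end{pmatrix}\le M_2=\begin{pmatrix}\bar u&u\\u&\bar u\end{pmatrix}\le M_3=\begin{pmatrix}1&u\\u&1\end{pmatrix}.
\]
Let $Y\in\RR^2$ be the sum of three independent centered Gaussian vectors with covariances $M_1$, $M_2-M_1$, $M_3-M_2$, and write $\E_1,\E_2,\E_3$ for the respective expectations. The Guerra--Talagrand bound (\cite[Section 15.7]{Tal2}, \cite{Chen}), for these matrices and the parameters $0,\frac12,1$, states that for every $x\in\RR$,
\[
\frac1N\E\log Z_u\le\mathcal B(u,x):=2\,\E_1\log\E_2\Big(\E_3\sum_{\tau\in\{\pm1\}^2}e^{\sum_a\tau_a(h+\beta Y_a)+x\tau_1\tau_2}\Big)^{1/2}-xu-\frac{\beta^2}2(1-q^2).
\]
Cauchy--Schwarz under $\E_2$ gives $\mathcal B(u,0)\le2\,\mathrm{RS}$. We check that $\inf_x\mathcal B(u,x)<2\,\mathrm{RS}$ for $u\ne q$.
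\begin{itemize}
\item For $u>q$, we have $\partial_x\mathcal B(u,0)=e(u)-u\ne0$ by \eqref{lop}.
\item For $-q\le u<q$, we have $\partial_x\mathcal B(u,0)=\psi(u)-u$. Here $\psi(u)=\E\tanh X^1\tanh X^2$, where $X^1,X^2$ are jointly Gaussian copies of $X$ with covariance $\beta^2u$. Since $\psi(q)=q$ and $\psi'=\beta^2\E\sech^2X^1\sech^2X^2\le\alpha<1$, the derivative is nonzero.
\item For $u<-q$ and $h>0$, the Cauchy--Schwarz inequality is strict, because $\cosh(h+y)/\cosh(h-y)$ is not constant in $y$. For $h=0$, use $\mathcal B(-u,-x)=\mathcal B(u,x)$.
\end{itemize}
The function $\mathcal B$ is continuous, so the gap is uniform over $|u-q|\ge\epsilon/2$. Apply Gaussian concentration to the free energy and to each of the at most $N+1$ variables $\log Z_u$. We obtain $c_1>0$ such that, with probability at least $1-e^{-c_1N}$,
\begin{equation}\label{expo}
G_N^{\otimes2}\big(|(\sigma,\sigma')-q|\ge\epsilon/2\big)\le e^{-c_1N}\qquad\text{and}\qquad\|J\|\le3\beta .
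\end{equation}

On this event, changing at most $cN$ coordinates of a vector in $\{-1,0,1\}^N$ changes $H$ by at most $K\sqrt c\,N$. Draw $\sigma\sim\mu_{W,s}$ with $|W|\ge(1-c)N$, and replace its coordinates outside $W$ by independent uniform signs. The resulting law has density at most $e^{2K\sqrt cN}$ with respect to $G_N$. Doing this for two samples changes their overlap by at most $4c$. For small $c$, the lemma follows from \eqref{expo}. \qed

\subsection{Proof of Lemma \ref{lem:cav}}

(a) Write $\mu=\mu_{W,s}$, with mean $m$ and covariance $\Gamma$, and let $\xi=\sigma-m$. Under $\mu_{W\cup B,s}$, the probability that $\sigma_B=\tau$ is proportional to
\[
\exp\Big(\sum_{i\in B}\tau_i(h+J_im)\Big)\exp\Big(\sum_{i<i'\in B}J_{ii'}\tau_i\tau_{i'}\Big)F_\tau,\qquad F_\tau=\mu\Big[\exp\sum_{i\in B}\tau_iJ_i\xi\Big]\ge1 .
\]
Let $g=\exp(\beta^2|B||\xi|^2/2)$. The mean $\E_BF_\tau=\mu[g]\geq1$ does not depend on $\tau$. The component of $F_\tau$ in the $d$-th Wiener chaos has squared norm
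\[
\frac{(\beta^2|B|)^d}{d!}\,\mu^{\otimes2}\big[gg'(\xi,\xi')^d\big].
\]
For $d\ge2$ the last factor is at most $K4^dv$, because $|(\xi,\xi')|\le4$ and $\mu^{\otimes2}[(\xi,\xi')^2]=v$. For $d=1$ it equals $|\mu[g\xi]|^2\le\Var_\mu(g)\|\Gamma\|/N$. Since $|\sigma|$ is constant, $g$ is a Lipschitz function of $(\sigma,m)$, so $\Var_\mu(g)\le K\|\Gamma\|/N$. This factor is therefore also at most $Kv$.

By Gaussian hypercontractivity, the $L^r$ norm of the $d$-th component is at most $(r-1)^{d/2}$ times its $L^2$ norm. Summing over $d$ gives $\|F_\tau-\mu[g]\|_r\le K\sqrt v$. The logarithm is $1$-Lipschitz on $[1,\infty)$. So, up to an additive constant, the log-weights of $\sigma_B$ differ from those of the product law with fields $h+J_im$ by at most
\[
\sum_{i<i'\in B}|J_{ii'}|+\sum_\tau|F_\tau-\mu[g]| .
\]
Both assertions follow.

(b) For $\sigma\in\{\pm1\}^{V\setminus B}$, let $Y(\sigma)=2^{-|B|}\sum_{\tau\in\{\pm1\}^B}e^{H(\sigma+\tau)-H(\sigma)}$. Jensen's inequality gives $Y\ge1$. With $\mu=\mu_{V\setminus(B\cup T),s}$ and $\mu'=\mu_{V\setminus B,0}$, the weight is $Z=\mu[Y]/\mu'[Y]$. Hence
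\[
Z\le\mu[Y],\qquad|Z-1|\le|\mu[Y]-\mu'[Y]| .
\]
A Gaussian integration shows that $\E_BY(\sigma)Y(\sigma')=f((\sigma,\sigma'))$, where $|f|$ and $|f'|$ are at most $K$ on $[-1,1]$. This bounds $\E_BZ^2$. It also gives
\[
\E_B(Z-1)^2\le(\mu\otimes\mu-2\mu\otimes\mu'+\mu'\otimes\mu')\big[f((\sigma,\sigma'))\big].
\]
On $\Omega^\epsilon_{V\setminus B}$, each of the three averages is $f(q)+O(\epsilon)$. \qed

\subsection{Proof of Proposition \ref{prop:sus}}

Write $\bar v(V,T)=\E_Vv(V\setminus T,s)$, and let $v_*(x)$ be its maximum over all pairs with $|V\setminus T|\ge N-x$. Fix such a pair, with $x\le cN$. Choose $M$ further sites $j_1,\dots,j_M\in V\setminus T$, where the constant $M$ is chosen below. Let $T_a=T\cup\{j_1,\dots,j_a\}$. Let $m_a$ and $\Gamma_a$ be the conditional mean and covariance of $\sigma\sim\mu_{V,0}$ given $\sigma_{T_a}$. We estimate $\Delta=\E|m_M-m_0|^2$ from both sides.

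For the upper bound, apply Proposition \ref{prop:con} with $r=2$, pinned set $T_M$, $b=m_0$ and $w=m_M-m_0$. Let $w^B$ be the same difference in the system $V\setminus B$. We have $|w\mathbf1_{T_M}|^2\le4M/N$. Lemma \ref{lem:cav} and a first-order expansion of $\tanh$ give \eqref{lin} with
\[
\|e_i\|_2\le K\big\||w^B|^2\big\|_2+K\big(v_*(x+M+2n)+N^{-1}\big)^{1/2}.
\]
By \eqref{good}, the first norm is at most $\sqrt{12\epsilon}\,\||w^B|\|_2+Ke^{-cN}$. For small $\epsilon$ it is absorbed by the contraction. Iterating $L=O(\log N)$ times gives
\begin{equation}\label{Dup}
\Delta\le K_1\big(M/N+v_*(x+M+2nL)\big),
\end{equation}
where $K_1$ does not depend on $M$.

For the lower bound, note that $(m_a)$ is a martingale. Since $\sigma_{j_{a+1}}$ takes two values,
\[
\E|m_{a+1}-m_a|^2=\frac1N\,\E\sum_i\frac{\Gamma_a(i,j_{a+1})^2}{\Gamma_a(j_{a+1},j_{a+1})}\ge\bar v(V,T_a),
\]
by exchangeability of the free sites. So $\bar v(V,T_a)\le\Delta/M$ for some $a<M$. Next,
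\[
\Gamma_0=\E[\Gamma_a\mid J,\sigma_T]+\Cov(m_a\mid J,\sigma_T).
\]
The Hilbert--Schmidt norm of the last matrix is at most its trace, $N\,\E[|m_a-m_0|^2\mid J,\sigma_T]$. This conditional expectation is at most $4$, is at most $12\epsilon$ on $\Omega_V^\epsilon$, and has mean at most $\Delta$. Therefore
\[
\bar v(V,T)\le(2/M+24\epsilon)\Delta+Ke^{-cN}.
\]
Choose $M$ and $\epsilon$ so that $(2/M+24\epsilon)K_1\le1/2$, and decrease $c$ accordingly. With \eqref{Dup}, this gives
\[
v_*(x)\le K/N+\tfrac12\,v_*(x+M+2nL)\qquad(x\le cN).
\]
Start from $x\le cN/2$, iterate $\lceil\log_2N\rceil$ times, and use $v_*\le1$. \qed

\end{document}
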